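# EXPLORING POSTERIOR DISTRIBUTIONS WITH FINITELY MANY REFLECTIONS AND TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

> A Metropolis kernel that reflects the state about a fixed point, or moves it along a fixed lattice, preserves the posterior distribution, but no finite mixture of such kernels is irreducible. This paper determines how many of them are nevertheless enough for estimation. Consider a positive continuous density on $\mathbb R^k$, under a mild tail bound and a drift condition. Then $k+4$ centers of reflection or $k+3$ translation vectors, three of them drawn at random before the run, almost surely give any fixed square integrable function a finite asymptotic variance and, from an absolutely continuous start, a central limit theorem. With one fewer, a single continuous function has infinite asymptotic variance for every nondegenerate choice of moves and every reversible acceptance rule. In a random scan Gibbs sampler whose conditional densities have bounded variation, four sufficiently fine random lattice spacings are enough in any dimension. The expected asymptotic variance is then at most $1+C\varepsilon$ times that of the exact sampler, where $\varepsilon$ measures the spacing and $C$ is universal.

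*Key words and phrases.* Metropolis–Hastings algorithm, reflection kernel, griddy Gibbs sampler, irreducibility, asymptotic variance.

**1. Introduction.** Let $\pi$ be a posterior density on $\mathbb R^k$, and suppose an expectation $\pi f$ is to be estimated by the average $\bar f_n$ of $f$ along a Markov chain. The standard justification, set out by Tierney (1994), begins with irreducibility. Yet two of the kernels in that paper contain no continuous noise. One, in its Section 2.3.5, proposes the reflection $2a-x$ of the current state, following an idea of Hastings (1970). The other, in its Section 2.3.6, proposes a nearby point of the lattice $x+h\mathbb Z$, and is an exact relative of the griddy Gibbs sampler of Ritter and Tanner (1992). Tierney notes that neither is irreducible and suggests them as ingredients of hybrid algorithms. It is natural to ask whether any other ingredient is needed. Can a finite mixture of these kernels serve as a sampler, and how many does it take?

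Such a mixture moves on a countable orbit, so from a fixed start it never approaches $\pi$ in total variation. Averages behave much better. Suppose the mixture uses $k+r$ translation vectors or $k+r+1$ centers, and that $r$ of them are drawn at random once, before the run. Suppose also that $\pi$ is positive and continuous with a mild tail bound, and that the other moves satisfy a drift condition. Theorem 3 shows that the stationary mean squared error of $\bar f_n$, averaged over the draw, is at most a constant multiple of $\operatorname{Var}f$ times

$$n^{-1/2}\ \ (r=1),\qquad n^{-1}(1+\log n)\ \ (r=2),\qquad n^{-1}\ \ (r\ge3).$$

Theorem 5 shows that the first two orders cannot be improved by choosing the moves cleverly or by using another reversible acceptance rule. The number needed to handle all square integrable functions is thus $k+4$ reflections or $k+3$ translations. When $\log\pi$ is Lipschitz, translations need no drift condition, and $k+3$ of them can be compared directly with the random walk Metropolis algorithm (Theorem 4).

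When lattices are applied one coordinate at a time, the bounds are free of the dimension. Theorem 6 assumes only that the conditional densities have bounded variation. It shows that four fine lattices, set by the same four random numbers for all coordinates, bring the expected asymptotic variance arbitrarily close to that of the exact random scan Gibbs sampler. Three lattices can fail however fine they are.

The closest earlier work concerns walks on a torus. For finitely many rotations and a uniform target, Prescott and Su (2004) bound the discrepancy, and Borda (2021b) obtains central limit theorems for Hölder functions. Borda (2021a) gives the variance of a group walk in Fourier form, and shows that from a fixed start a singular walk cannot satisfy the law of large numbers for all bounded Borel functions. A single rotation with state dependent probabilities is studied by Sinai (1999) and by Czudek and Dolgopyat (2024). The three orders above are those of a random walk in random scenery on $\mathbb Z^r$ [Kesten and Spitzer (1979) and Bolthausen (1989)], and they arise for commuting automorphisms in Cohen and Conze (2017). What is new here is the reduction of a Metropolis chain with a general target to a torus walk, the lower bound valid for all moves at once, and the comparison with the Gibbs sampler.

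Existing comparisons of hybrid and exact Gibbs samplers rest on a spectral gap or a weak Poincaré inequality for the inner kernel [Qin, Ju and Wang (2025) and Gao, Roberts and Wang (2026)]. Variance bounds of that kind cover all bounded functions for one fixed kernel. Section 3.4 shows that no finite bound of that kind holds here.

**2. Some chains with finitely many moves.**

2.1. *Notation and definitions.* Unless stated otherwise, $\pi$ is continuous and strictly positive, and for some $\eta>0$,

$$\pi(x)\le C(1+|x|)^{-k-\eta}.\tag{1}$$

Inner products, norms, variances and covariances refer to $\pi$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A $\pi$-reversible kernel $P$ has Dirichlet form

$$\mathcal E_P(g)=\langle g,(I-P)g\rangle=\frac12\iint\big(g(y)-g(x)\big)^2P(x,dy)\pi(dx)\le2\|g\|^2 .$$

For $f\in L^2(\pi)$, let $\mu_f$ be the spectral measure of $f-\pi f$. For $\lambda\ge0$, set

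$$R_\lambda(f,P)=\int\frac{\mu_f(ds)}{\lambda+1-s}=\sup_{g\in L^2(\pi)}\big\{2\operatorname{Cov}(f,g)-\lambda\|g\|^2-\mathcal E_P(g)\big\}.\tag{2}$$

Equivalently, $R_\lambda$ is the least constant for which $\operatorname{Cov}(f,g)^2\le R_\lambda\{\lambda\|g\|^2+\mathcal E_P(g)\}$ for all $g$.

Let $v_n(f,P)$ be $n$ times the variance of $\bar f_n$ in the stationary chain. This is the $\mu_f$-integral of $\sum_{|t|<n}(1-|t|/n)s^{|t|}$. The integrand lies between $0$ and $\min\{n,2/(1-s)\}$, and is at least $\frac18\min\{n,1/(1-s)\}$ for $s\ge\frac12$. Hence

$$\tfrac13v_n(f,P)\le R_{1/n}(f,P)\le8\{v_n(f,P)+\operatorname{Var}f\}.\tag{3}$$

The asymptotic variance, possibly infinite, is

$$\sigma^2(f,P)=\lim_n v_n(f,P)=2R_0(f,P)-\operatorname{Var}f.$$

We call $P$ *ergodic* if the stationary chain is ergodic, that is, if $\mathcal E_P$ vanishes only on constants. This is weaker than Tierney's use of the word. If $P$ is ergodic and $\sigma^2(f,P)<\infty$, then $\sqrt n(\bar f_n-\pi f)$ converges weakly to $N(0,\sigma^2(f,P))$ in the stationary chain [Kipnis and Varadhan (1986)]. By the theorem of Eagleson (1976) on stationary ergodic sequences, the same limit holds for every initial distribution that is absolutely continuous with respect to $\pi$. This is what "the central limit theorem holds" will mean below.

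2.2. *Reflection, step and lattice kernels.* A *move* is a translation $x\mapsto x+h$ or a reflection $x\mapsto2a-x$. A *finite kernel* is a Markov kernel of the form

$$P(x,\cdot)=\sum_{\gamma\in S}p_\gamma(x)\delta_{\gamma x},\qquad \pi(x)p_\gamma(x)=\pi(\gamma x)p_{\gamma^{-1}}(\gamma x),\tag{4}$$

where $S$ is a finite set of moves that contains the identity and is closed under inversion. Moves preserve Lebesgue measure, so $P$ is reversible. It is *regular* if every $p_\gamma$ is continuous and, except perhaps for the identity, strictly positive. There are three basic examples.

(i) The *reflection kernel* with center $a$ moves to $2a-x$ with probability $\min\{\pi(2a-x)/\pi(x),1\}$.

(ii) The *step kernel* with vector $h$ moves to $x\pm h$ with probabilities $\frac12\min\{\pi(x\pm h)/\pi(x),1\}$.

(iii) The *lattice kernel* with vector $h$ and fixed half-width $M\ge1$ moves to $x+jh$, for $0<|j|\le M$, with probability

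$$\frac{\pi(x+jh)}{\max\{Z(x),Z(x+jh)\}},\qquad Z(x)=\sum_{|j|\le M}\pi(x+jh).$$

Kernels (i) and (iii) are Tierney's. Finite mixtures of all three are regular finite kernels.

Let $\Gamma(P)$ be the group generated by $S$, and let $T(P)\subset\mathbb R^k$ be its subgroup of translations. This subgroup has index at most 2, so it is a finitely generated free abelian group. Its rank will be called the *rank* of $P$. For a mixture of step or lattice kernels, $T(P)$ is generated by their vectors. For reflections about $a_0,\ldots,a_m$, it is generated by the $m$ vectors $2(a_j-a_0)$.

2.3. *Combining the kernels.* A *base* is a regular finite kernel $P_0$ for which $\Lambda=T(P_0)$ is generated by a basis of $\mathbb R^k$. One can use $k$ linearly independent vectors or $k+1$ affinely independent centers. If $\Gamma(P_0)$ contains a reflection, we put the origin at its center, so that $\Gamma(P_0)$ consists of the maps $x\mapsto t\pm x$ with $t\in\Lambda$. Our hybrid kernels are

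$$P=w_0P_0+w_1K_1+\cdots+w_rK_r,\tag{5}$$

with fixed positive weights summing to 1. Each $K_j$ is a step or lattice kernel with vector $z_j$. If $\Gamma(P_0)$ contains a reflection, $K_j$ may instead be the reflection kernel with center $z_j/2$.

A kernel $P$ satisfies the *drift condition* if

$$PV\le\rho V+b1_B\tag{6}$$

for constants $\rho<1$ and $b<\infty$, a compact set $B$ and a continuous function $V\ge1$ tending to infinity. The set $B$ is not required to be small.

PROPOSITION 1. *Suppose a regular finite kernel satisfies, for some $c>0$,*

$$\max\{\pi(\gamma x)/\pi(x):p_\gamma(x)\ge c\}\to\infty\quad\text{as }|x|\to\infty.\tag{7}$$

*Then it satisfies the drift condition, as does every finite mixture of regular finite kernels that gives it positive weight.*

PROOF. Condition (7) passes to mixtures, so only the first claim needs proof. Take $V=(\max\pi/\pi)^s$ with $s=c/(2|S|)\le\frac12$. With $t=\log\{\pi(x)/\pi(\gamma x)\}$, the move $\gamma$ contributes $p_\gamma(x)(e^{st}-1)$ to $PV(x)/V(x)-1$. This is nonpositive if $t\le0$. If $t>0$, then (4) gives $p_\gamma(x)\le e^{-t}$, and the contribution is at most $ste^{-t/2}\le s$. The maximizer in (7) contributes at most $-c+o(1)$. Hence $\limsup_{|x|\to\infty}PV/V\le1-c/2$. Since $PV$ is bounded on compact sets, (6) follows. □

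Step and reflection kernels accept every uphill proposal, which makes (7) easy to check. Write $\pi\propto e^{-U}$. If $U$ has bounded Hessian and $|\nabla U|\to\infty$, then every base of $k$ step kernels satisfies (7).

For reflections, suppose $U(x)=\frac12|x-\mu|^2+\ell(x)$ with $\ell$ Lipschitz, as in logistic regression with a normal prior. If $A$ is the Lipschitz constant, then

$$U(x)-U(2a-x)\ge2(a-\mu)\cdot(x-\mu)-2A|x-\mu|-C .$$

So (7) holds whenever the simplex with vertices $a_0,\ldots,a_k$ contains a ball about $\mu$ of radius greater than $A$.

**3. Some theoretical results.**

3.1. *Convergence of averages.* For continuous functions, density of $T(P)$ takes the place of irreducibility.

THEOREM 1. *Let $P$ be a regular finite kernel. If $T(P)$ is not dense in $\mathbb R^k$, then $P$ is not ergodic. If $T(P)$ is dense, then $\pi$ is the only invariant distribution and $P$ is ergodic. If, in addition, $P$ satisfies the drift condition, then $\bar f_n\to\pi f$ almost surely for every bounded continuous $f$ and every starting point.*

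The proof uses an entropy argument familiar from random walks on groups [Kaimanovich and Vershik (1983)]. Without a condition such as (4), uniqueness can fail even for analytic positive probabilities on a torus [Czudek (2024)].

PROOF. If $T(P)$ is not dense, there is a $\xi\ne0$ with $e^{i\xi\cdot t}=1$ on $T(P)$. Let $a$ be the center of a reflection in $\Gamma(P)$, or $0$ if there is none. Then $\cos\xi\cdot(x-a)$ is invariant under all moves, so $P$ is not ergodic.

Suppose $T(P)$ is dense, and let $\nu$ be an invariant distribution. Since $\nu(\gamma A)\ge\int_Ap_\gamma\,d\nu$ for $\gamma\in S$, the measures $A\mapsto\nu(\gamma A)$, $\gamma\in\Gamma(P)$, are all equivalent to $\nu$. Denote their densities by $J(\gamma,x)$, and put $\Phi(\gamma,x)=J(\gamma,x)\pi(x)/\pi(\gamma x)$. Invariance and (4) give

$$1=\sum_{\gamma\in S}p_{\gamma^{-1}}(\gamma x)J(\gamma,x)=\sum_{\gamma\in S}p_\gamma(x)\Phi(\gamma,x)\qquad\nu\text{-a.e.}$$

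Start the chain from $\nu$, let $\gamma_t$ be the move made at time $t$, and set $Y_t=\log\Phi(\gamma_t,X_{t-1})$. This sequence is stationary and $Ee^{Y_1}=1$. By the chain rule for densities,

$$\sum_{t=1}^nY_t=-\log J\big((\gamma_n\cdots\gamma_1)^{-1},X_n\big)+\log\pi(X_0)-\log\pi(X_n).$$

There are at most $2(2n+1)^{|S|}$ products of $n$ moves, and each $J(\gamma,X_n)$ has mean 1. So the variable $J$ on the right has mean at most $2(2n+1)^{|S|}$. The other two terms are tight. By Markov's inequality, the probability that $n^{-1}\sum Y_t<-\varepsilon$ tends to 0 for each $\varepsilon>0$. Since $EY_1^+<\infty$, the ergodic theorem gives $EY_1\ge0$. Together with $Ee^{Y_1}=1$, this forces $Y_1=0$ almost surely.

Thus $\Phi(\gamma,\cdot)=1$ for $\gamma\in S$, which says that the locally finite measure $\nu(dx)/\pi(x)$ is invariant under $\Gamma(P)$. Being invariant under a dense group of translations, it is a multiple of Lebesgue measure. So $\nu=\pi$, and uniqueness implies ergodicity.

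For the last claim we follow Breiman (1960). By (6), $\sup_nE_xV(X_n)<\infty$, and $H=\sqrt V$ satisfies $PH\le\sqrt\rho H+\sqrt b$. The martingale differences $H(X_t)-PH(X_{t-1})$ are bounded in $L^2$, so their averages tend to 0 almost surely. Hence $\limsup\bar H_n\le\sqrt b/(1-\sqrt\rho)$, and the empirical distributions are almost surely tight. The same martingale argument applies to a countable determining class of bounded continuous functions $g$. Since each $Pg$ is continuous, every limit point of the empirical distributions is invariant, and therefore equals $\pi$. □

A group of rank at most $k$ is never dense. For (5) with $r\ge1$, Kronecker's theorem shows that $T(P)$ is dense for almost every $z_1$. So consistency begins at $k+1$ vectors or $k+2$ centers.

3.2. *A formula for the variance.* Consider the kernel (5). Let $D$ be a fundamental parallelepiped of $\Lambda$ centered at the origin, and let $\Lambda^*$ be the set of $\xi$ with $e^{i\xi\cdot t}=1$ for all $t\in\Lambda$. For a $\Lambda$-periodic function $u=\sum_{\Lambda^*}\hat u(\xi)e^{i\xi\cdot x}$, write $\|u\|_D^2$ for the Lebesgue average of $|u|^2$ over $D$. Put

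$$d(\xi)=\sum_{j=1}^r|1-e^{i\xi\cdot z_j}|^2,\qquad\Delta(u)=\sum_{j=1}^r\|u(\cdot+z_j)-u\|_D^2=\sum_\xi d(\xi)|\hat u(\xi)|^2 .$$

Let $c_f(\xi)=\int(f-\pi f)e^{i\xi\cdot x}\pi(dx)$ if $\Gamma(P_0)$ contains no reflection, and let $c_f(\xi)$ be the real part of this integral otherwise. Define

$$W_\lambda(f)=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{|c_f(\xi)|^2}{\lambda+d(\xi)},$$

with $0/0=0$. By (1), $\sum_{t\in\Lambda}\pi(x+t)$ is bounded. So $\|u\|\le C\|u\|_D$ for periodic $u$, and by duality

$$\sum_\xi|c_f(\xi)|^2\le C\operatorname{Var}f.\tag{8}$$

THEOREM 2. *Suppose the base in (5) satisfies the drift condition. Then for all $f\in L^2(\pi)$ and $0\le\lambda\le1$,*

$$C^{-1}W_\lambda(f)\le R_\lambda(f,P)\le C\{\operatorname{Var}f+W_\lambda(f)\}.$$

*The constant does not depend on $f$ or $\lambda$, and can be taken the same for all $z_1,\ldots,z_r$ in a bounded set. In particular, $\sigma^2(f,P)$ is finite if and only if $W_0(f)$ is finite.*

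PROOF. By monotone convergence we may assume $\lambda>0$. Let $\mathcal U$ be the space of $\Gamma(P_0)$-invariant functions in $L^2(\pi)$. These are the periodic functions, restricted to be even if $\Gamma(P_0)$ contains a reflection. On $\mathcal U$ the norms $\|\cdot\|$ and $\|\cdot\|_D$ are equivalent, and $\operatorname{Cov}(f,u)=\sum\hat u(\xi)c_f(\xi)$.

Every move of $P$ acts on $u\in\mathcal U$ as a translation by a fixed integer combination of the $z_j$. Thus $\mathcal E_P(u)\le C\Delta(u)$. Take $\hat u(\xi)=\overline{c_f(\xi)}/\{\lambda+d(\xi)\}$. Then $u\in\mathcal U$ and

$$\operatorname{Cov}(f,u)=W_\lambda(f)=\lambda\|u\|_D^2+\Delta(u).$$

Hence $W_\lambda^2\le CR_\lambda W_\lambda$, which is the lower bound.

For the upper bound we first turn drift into a functional inequality, in the manner of Bakry, Barthe, Cattiaux and Guillin (2008). Since

$$2g(x)g(y)\le g(x)^2\frac{V(y)}{V(x)}+g(y)^2\frac{V(x)}{V(y)},$$

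reversibility gives $\langle g,P_0g\rangle\le\int g^2(P_0V/V)\,d\pi$. Therefore

$$(1-\rho)\|g\|^2\le\mathcal E_{P_0}(g)+b\int_Bg^2\,d\pi.\tag{9}$$

Given $g\in L^2(\pi)$, let $u\in\mathcal U$ agree on $D$ with $g$, or with $\{g(x)+g(-x)\}/2$ if $\Gamma(P_0)$ contains a reflection. Each $\gamma\in\Gamma(P_0)$ is a product of moves of $P_0$. The density $\pi$ and the probabilities of these moves are bounded below on compact sets, so

$$\int_D\big(g(\gamma x)-g(x)\big)^2dx\le C_\gamma\,\mathcal E_{P_0}(g).$$

Finitely many cells $D+t$, $t\in\Lambda$, cover $B$. It follows that $\int_B(g-u)^2d\pi\le C\mathcal E_{P_0}(g)$. Also $\mathcal E_{P_0}(g-u)=\mathcal E_{P_0}(g)$, because $u$ is invariant. Applying (9) to $g-u$ gives

$$\|g-u\|^2\le C\mathcal E_P(g).\tag{10}$$

The kernel $K_j$ makes the move $x\mapsto z_j+x$ or $x\mapsto z_j-x$ with a probability that is bounded below on $D$, uniformly for bounded $z_j$. In the second case $u(z_j-x)=u(x-z_j)$. So by (10),

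$$\Delta(u)\le C\mathcal E_P(u)\le C\{2\mathcal E_P(g)+4\|g-u\|^2\}\le C\mathcal E_P(g).$$

Similarly, $\lambda\|u\|_D^2\le C\{\lambda\|g\|^2+\mathcal E_P(g)\}$. The upper bound now follows from

$$|\operatorname{Cov}(f,g)|\le(\operatorname{Var}f)^{1/2}\|g-u\|+W_\lambda(f)^{1/2}\{\lambda\|u\|_D^2+\Delta(u)\}^{1/2}.\qquad\square$$

3.3. *Enough moves.* Let $\zeta_1,\ldots,\zeta_r$ be independent and uniform on the unit circle, and set

$$G_r(\lambda)=E\Big(\lambda+\sum_{j=1}^r|1-\zeta_j|^2\Big)^{-1}.$$

Up to normalization, this is the Green function at the origin of a killed simple random walk on $\mathbb Z^r$. Comparison with the integral of $(\lambda+|y|^2)^{-1}$ over the unit ball of $\mathbb R^r$ shows that $G_r(1/n)$ has the exact order $b_r(n)$, where

$$b_1(n)=\sqrt n,\qquad b_2(n)=1+\log n,\qquad b_r(n)=1\quad(r\ge3).$$

THEOREM 3. *Suppose the base in (5) satisfies the drift condition, $r\ge1$, and $z_1,\ldots,z_r$ are drawn independently from bounded densities with bounded support. Then there is a constant $C$ such that*

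$$E\,v_n(f,P)\le Cb_r(n)\operatorname{Var}f$$

*for all $n$ and all $f\in L^2(\pi)$. If $r\ge3$, then $E\sigma^2(f,P)\le C\operatorname{Var}f$, and for each $f\in L^2(\pi)$ the central limit theorem holds for Lebesgue-almost every $(z_1,\ldots,z_r)$.*

PROOF. Modulo $\Lambda$, each $z_j$ has a bounded density on $D$. If $z_j$ were uniform on $D$, then $e^{i\xi\cdot z_j}$ would be uniform on the circle for every nonzero $\xi\in\Lambda^*$. Hence

$$E\{\lambda+d(\xi)\}^{-1}\le CG_r(\lambda),\qquad\xi\in\Lambda^*\setminus\{0\}.\tag{11}$$

By (8), $EW_\lambda(f)\le CG_r(\lambda)\operatorname{Var}f$. Theorem 2 and (3) give the first bound, and Fatou's lemma gives the second. Ergodicity holds almost surely by Theorem 1. Drawing the $z_j$ uniformly from arbitrarily large balls gives the last claim. □

Smooth functions need fewer moves.

COROLLARY 1. *Suppose the base satisfies the drift condition and $f\in L^2(\pi)$. If $r=1$ and $\sum|c_f(\xi)|<\infty$, or if $r=2$ and $\sum|c_f(\xi)|^2\log(2+1/|c_f(\xi)|)<\infty$, then for almost every choice of the $z_j$ the asymptotic variance is finite and the central limit theorem holds.*

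PROOF. Put $a=|c_f(\xi)|^2$, omitting zero terms. Then $\min\{1,a/d(\xi)\}\le2a/\{a+d(\xi)\}$, whose mean is at most $CaG_r(a)$ by (11). The hypotheses make these means summable. So $\sum\min\{1,|c_f(\xi)|^2/d(\xi)\}$ is almost surely finite, and therefore so is $W_0(f)$. □

For heavy-tailed targets the drift condition is too restrictive. The argument can then be carried out in each cell of $\Lambda$ separately. The next result covers multivariate $t$ densities, and $Q$ may be a random walk Metropolis kernel with bounded or normal increments.

THEOREM 4. *Suppose $\log\pi$ is Lipschitz. Let $P$ be a mixture of step or lattice kernels with fixed positive weights and vectors $h_1,\ldots,h_k,z_1,\ldots,z_r$. Assume that the $h_l$ are fixed and linearly independent, that $r\ge3$, and that the $z_j$ are drawn as in Theorem 3. Let $Q$ be any $\pi$-reversible kernel with $\sup_x\int e^{a|y-x|}Q(x,dy)<\infty$ for every $a$. Then there is a constant $C$ such that, for all $f\in L^2(\pi)$,*

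$$E\sigma^2(f,P)\le C\{\sigma^2(f,Q)+\operatorname{Var}f\}.$$

PROOF. Let $\Lambda$ be generated by the $h_l$. Values of $\pi$ at points a bounded distance apart are comparable. So the translations by $\pm h_l$ and $\pm z_j$ are made with probabilities bounded below on all of $\mathbb R^k$. If $y$ is a sum of boundedly many of these vectors, then

$$\int\big(g(x+y)-g(x)\big)^2\pi(dx)\le C\mathcal E_P(g).\tag{12}$$

Put $F=(f-\pi f)\pi$. For $t\in\Lambda$, let $F_t$ and $u_t$ be the periodic functions that agree on $D$ with $F(\cdot+t)$ and $g(\cdot+t)$. Let $\tilde g$ equal $g_t=\hat u_t(0)$ on $D+t$. Parseval's identity gives

$$\operatorname{Cov}(f,g)=\operatorname{Cov}(f,\tilde g)+|D|\sum_t\sum_{\xi\ne0}\overline{\hat F_t(\xi)}\,\hat u_t(\xi).\tag{13}$$

For $x\in D$ we have $u_t(x+z_j)=g(x+t+z_j-s)$ with $s$ in a fixed finite subset of $\Lambda$. So (12) and Jensen's inequality give

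$$\sum_t\pi(t)\Delta(u_t)\le C\mathcal E_P(g),\qquad\sum_t\pi(t)\sum_l(g_{t+h_l}-g_t)^2\le C\mathcal E_P(g).$$

Join $0$ to $s\in\Lambda$ by a path of at most $C|s|$ steps $\pm h_l$. The second inequality then yields

$$\sum_t\pi(t)(g_{t+s}-g_t)^2\le C|s|^2e^{C|s|}\mathcal E_P(g).$$

For $x\in D+t$ and every $a$ we have $Q(x,D+t+s)\le C_ae^{-a|s|}$. Taking $a$ large and summing over $s$ shows that $\mathcal E_Q(\tilde g)\le C\mathcal E_P(g)$. The Cauchy–Schwarz inequality in (13) now gives

$$R_0(f,P)\le CR_0(f,Q)+C\sum_t\frac1{\pi(t)}\sum_{\xi\ne0}\frac{|\hat F_t(\xi)|^2}{d(\xi)}.$$

By (11), the last term has mean at most $C\sum_t\|F_t\|_D^2/\pi(t)\le C\operatorname{Var}f$. □

3.4. *Too few moves.* One might hope to do better with arithmetically well chosen moves, perhaps tailored to $f$, or with another acceptance rule. The next theorem excludes both.

THEOREM 5. *Suppose only that $\pi$ satisfies (1) and is bounded away from 0 on some cube. Let $r$ be 1 or 2, and let $\varepsilon_n>0$ tend to 0. Then there is a continuous function $f$ with compact support such that*

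$$\limsup_{n\to\infty}\frac{v_n(f,P)}{\varepsilon_nb_r(n)}=\infty$$

*for every finite kernel $P$ of rank at most $k+r$ for which $T(P)$ spans $\mathbb R^k$. In particular, one such $f$ has $\sigma^2(f,P)=\infty$ for all these kernels of rank at most $k+2$.*

If $T(P)$ does not span $\mathbb R^k$, then $P$ is not even ergodic.

By a change of location and scale we may take the cube to be $[0,1]^k$. Let $\mathcal C$ be the Banach space of continuous functions vanishing outside it. Let $\Theta$ be the set of tuples $\theta=(a,h_1,\ldots,h_k,z_1,\ldots,z_r)$ in which the $h_l$ are linearly independent. With $\Lambda$ generated by the $h_l$ and $d(\xi)$ as before, put

$$\psi_\xi(x)=\cos\xi\cdot(x-a),\qquad W_\lambda(f,\theta)=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{\operatorname{Cov}(f,\psi_\xi)^2}{\lambda+d(\xi)}.$$

As in (8), $W_\lambda(\cdot,\theta)^{1/2}$ is a seminorm bounded by $C\lambda^{-1/2}\|\cdot\|$, uniformly for $\theta$ in a compact set. The main step is to construct a perturbation that is bad for all such $\theta$ simultaneously.

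PROPOSITION 2. *Under the assumptions of Theorem 5, for each compact $K\subset\Theta$ there is a $c_K>0$ with the following property. Given $f\in\mathcal C$, $\beta>0$ and $0<\lambda\le1$, there is a $\varphi\in\mathcal C$ with $|\varphi|\le1$ and*

$$W_\lambda(f+\beta\varphi,\theta)\ge c_K\beta^2G_r(\lambda)\quad\text{for all }\theta\in K.$$

PROOF. Fix a nonzero $\chi\in\mathcal C$ with $0\le\chi\le1$. For $y\in\{0,\ldots,N-1\}^k$, let $\chi_y(x)=\chi(Nx-y)$. Take $\varphi=\sum s_y\chi_y$, where the $s_y$ are independent fair signs. Index $\Lambda^*$ by integer coordinates in the basis dual to the $h_l$. Let $W^N(\theta)$ be the part of the sum $W_\lambda(f+\beta\varphi,\theta)$ in which all coordinates are at most $N$ in absolute value.

We first bound $EW^N(\theta)$ from below. The nonzero $\xi\in\Lambda^*$ stay away from the origin, uniformly on $K$. The variance of $\psi_\xi$ under the uniform distribution on the cube is positive and continuous in $\xi\neq0$ and the phase, and tends to $\frac12$ as $|\xi|\to\infty$. So it is bounded below.

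Now $\operatorname{Cov}(\chi_y,\psi_\xi)$ is the product of $\pi\chi_y\ge cN^{-k}$ and a weighted average of $\psi_\xi-\pi\psi_\xi$ over a cell of side $1/N$. If $|\xi|\le\delta N$, then $\psi_\xi$ varies by at most $\delta\sqrt k$ on each cell. For a sufficiently small $\delta$ depending on $K$, it follows that

$$\sum_y\operatorname{Cov}(\chi_y,\psi_\xi)^2\ge cN^{-k},\qquad\xi\in\Lambda^*,\ 0<|\xi|\le\delta N.\tag{14}$$

We take $\delta$ small enough that all these $\xi$ occur in $W^N$.

Expand $(\lambda+\sum|1-\zeta_j|^2)^{-1}$ as a geometric series in $\sum(\zeta_j+\bar\zeta_j)$. This shows that its Fourier coefficients $\alpha_m$, $m\in\mathbb Z^r$, are nonnegative and summable, with $\alpha_0=G_r(\lambda)$. For $A=\{\xi\in\Lambda^*:|\xi|\le\delta N/2\}$,

$$\sum_{\xi,\xi'\in A}\frac1{\lambda+d(\xi-\xi')}=\sum_m\alpha_m\Big|\sum_{\xi\in A}e^{i\xi\cdot\sum_jm_jz_j}\Big|^2\ge G_r(\lambda)|A|^2 .$$

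Each difference $\xi-\xi'$ occurs at most $|A|$ times, and $|A|\ge cN^k$. Hence

$$\sum_{0<|\xi|\le\delta N}\frac1{\lambda+d(\xi)}\ge cN^kG_r(\lambda)-\frac1\lambda.\tag{15}$$

Cross terms in the signs have mean 0. So (14) and (15) give $EW^N(\theta)\ge3c_K\beta^2G_r(\lambda)$ on $K$ for all large $N$, where $c_K$ does not depend on $f$, $\beta$ or $\lambda$.

It remains to find one choice of signs that works for all $\theta$. From here on, constants may depend on $f$, $\beta$ and $\lambda$. A convex function of independent fair signs with Euclidean Lipschitz constant $\ell$ differs from its median by more than $t$ with probability at most $4\exp\{-t^2/(16\ell^2)\}$ [Talagrand (1988)]. The function $W^N(\theta)^{1/2}$ is convex in $(s_y)$, with $\ell\le CN^{-k/2}$. Its median is therefore within $O(N^{-k/2})$ of $\{EW^N(\theta)\}^{1/2}$. Thus, for large $N$ and each $\theta\in K$,

$$\Pr\{W^N(\theta)<2c_K\beta^2G_r(\lambda)\}\le4\exp(-cN^k).$$

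By (1), $\pi$ has a finite moment of some order $\kappa\in(0,1)$. The sum $W^N$ has $O(N^k)$ terms, and each frequency is Lipschitz in $\theta$ with constant $O(N)$. Using $|\cos s-\cos s'|\le2|s-s'|^\kappa$, we obtain

$$|W^N(\theta)-W^N(\theta')|\le CN^{k+1}|\theta-\theta'|^\kappa$$

on $K$, whatever the signs. It is therefore enough to control $W^N$ on a net in $K$ whose size is polynomial in $N$. A union bound over this net completes the proof. □

PROOF OF THEOREM 5. By increasing $\varepsilon_n$ we may assume that $\varepsilon_nb_r(n)\to\infty$. Let compact sets $K_N$ increase to $\Theta$. Let $O_N$ be the set of $f\in\mathcal C$ for which there is an $n\ge N$ with

$$\inf_{\theta\in K_N}W_{1/n}(f,\theta)>N\varepsilon_nG_r(1/n).$$

The seminorm bound shows that $O_N$ is open. Proposition 2, applied with $n$ so large that $N\varepsilon_n<c_{K_N}\beta^2$, shows that it is dense. By Baire's theorem some $f$ lies in every $O_N$.

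Given $P$, choose generators $h_1,\ldots,h_k,z_1,\ldots,z_r$ of $T(P)$ with the $h_l$ linearly independent, allowing some $z_j$ to be 0. Let $a$ be the center of a reflection in $\Gamma(P)$, or $0$ if there is none. On $\Lambda$-periodic functions that are symmetric about $a$, each move of $P$ acts as a translation by an integer combination of the $z_j$. The proof of the lower bound in Theorem 2 used only this fact and (1). It gives $R_\lambda(f,P)\ge c_PW_\lambda(f,\theta)$ with $c_P>0$ independent of $\lambda$. The result follows from (3). □

The same lower bound shows that the null set in Theorem 3 must depend on $f$. For any $r$ and any $\theta$, Dirichlet's approximation theorem provides nonzero $\xi\in\Lambda^*$ with $d(\xi)$ arbitrarily small. The functionals $\operatorname{Cov}(\cdot,\psi_\xi)$ on $\mathcal C$ have norms bounded below, so the uniform boundedness principle yields an $f\in\mathcal C$ with $W_0(f,\theta)=\infty$. The functions of interest, at most countably many, should be specified before the moves are drawn.

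**4. Implementation within the Gibbs sampler.** The constants in Section 3 depend on the target and its dimension. This dependence disappears when the moves are applied one coordinate at a time. In this section we drop continuity, positivity and (1).

4.1. *Wide lattices.* For a density $q$ on the line, let $\omega(q)$ be the total variation of the function $q$. Then $\omega(q)\ge2\sup q$, with equality if $q$ is unimodal. Let $L_h$ be the kernel that moves from $x$ to $x+nh$, $n\in\mathbb Z$, with probability proportional to $q(x+nh)$. It is the orthogonal projection of $L^2(q)$ onto the functions of period $h$. If $q$ has bounded support, it is the lattice kernel with $M$ large enough to cover the support.

PROPOSITION 3. *Suppose $\delta\,\omega(q)\le\varepsilon\le\frac18$. Let $h_1,\ldots,h_4$ be independent and uniform on $[\delta,2\delta]$, and put $L=\frac14\sum L_{h_j}$. Then $L$ is ergodic whenever $h_2/h_1$ is irrational, and there is a universal constant $C$ such that*

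$$ER_0(f,L)\le(1+C\varepsilon)\operatorname{Var}_qf,\qquad f\in L^2(q).$$

PROOF. In this proof norms refer to $q$. For $h,h'\in[\delta,2\delta]$, put $q_h(x)=h\sum_nq(x+nh)$. Comparing this sum with $\int q$ gives $|q_h-1|\le h\omega(q)\le2\varepsilon$. The intervals $[x+nh,x+nh+h']$ split into two nonoverlapping families, so $h\sum_n|q(x+nh+h')-q(x+nh)|\le4\varepsilon$. Hence

$$\tfrac34\le q_h\le\tfrac54,\qquad h\sum_n\min\{q(x+nh),q(x+nh+h')\}\ge\tfrac14.\tag{16}$$

Assume that $f$ has mean 0, and put $F=fq$ and $F_h(x)=h\sum_nF(x+nh)$. Then $L_hf=F_h/q_h$. Let $e(\cdot)$ be the complex exponential of period 1, and let $\hat F(s)=\int F(x)e(-sx)\,dx$. The Fourier coefficients of $F_h$ are the numbers $\hat F(n/h)$, so

$$\|L_hf\|^2\le\tfrac43A(h),\qquad A(h)=\sum_{n\ne0}|\hat F(n/h)|^2 .$$

Substituting $s=n/h$ in each term gives

$$EA(h_1)\le\int|\hat F(s)|^2\frac1{\delta s^2}\sum_{1\le n\le2\delta|s|}n\;ds\le4\delta\int F^2\le2\varepsilon\|f\|^2.\tag{17}$$

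Next fix $h=h_1$. Given $g\in L^2(q)$, let $u_j=L_{h_j}g$ and $u=u_1$. Since $\mathcal E_L(g)=\frac14\sum\|g-u_j\|^2$ and $u_j$ has period $h_j$,

$$\int\big(u(x+h_j)-u(x)\big)^2\min\{q(x),q(x+h_j)\}\,dx\le4\|u-u_j\|^2\le32\,\mathcal E_L(g)$$

for $j=2,3,4$. The squared difference has period $h$. So (16) and Parseval's identity give

$$\sum_nd_n|\hat u(n)|^2\le384\,\mathcal E_L(g),\qquad d_n=\sum_{j=2}^4|1-e(nh_j/h)|^2 .$$

If $\mathcal E_L(g)=0$ and $h_2/h_1$ is irrational, this shows that $g=u$ is constant.

Furthermore, $\langle L_hf,g\rangle=\langle f,u\rangle=\sum_{n\ne0}\overline{\hat F(n/h)}\,\hat u(n)$, and therefore

$$R_0(L_hf,L)\le384\sum_{n\ne0}|\hat F(n/h)|^2/d_n .$$

Given $h$, the three variables $nh_j/h$ are independent and uniform on intervals of length at least $\frac12$. Their fractional parts have densities at most 2, so $E(1/d_n\mid h)\le8G_3(0)<\infty$. By (17) and symmetry, $ER_0(L_{h_j}f,L)\le C\varepsilon\|f\|^2$ for each $j$.

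Finally, use the identity $1/(1-s)=1+s+s^2/(1-s)$ and the convexity of $R_0(\cdot,L)$ to obtain

$$R_0(f,L)=\|f\|^2+\langle f,Lf\rangle+R_0(Lf,L)\le\|f\|^2+\frac14\sum_j\big\{\|L_{h_j}f\|^2+R_0(L_{h_j}f,L)\big\}.$$

Taking expectations completes the proof. □

4.2. *Several coordinates.* Let $\pi$ be any density on $\mathbb R^k$, with full conditional densities $\pi_l(\cdot\mid x_{-l})$. Let $P_G$ be the Gibbs sampler that updates a uniformly chosen coordinate. Choose positive measurable scales $\delta_l(x_{-l})$, which may be constants, and draw $U_1,\ldots,U_4$ independently and uniformly from $[1,2]$.

The *lattice Gibbs sampler* $P_U$ picks a coordinate $l$ and an index $j\le4$ uniformly at each iteration. It then applies $L_h$, with $h=U_j\delta_l(x_{-l})$, to the conditional density of that coordinate. The same four numbers are used for all coordinates throughout the run.

THEOREM 6. *Suppose $\delta_l(x_{-l})\,\omega(\pi_l(\cdot\mid x_{-l}))\le\varepsilon\le\frac18$ for all $l$ and $\pi$-almost all $x$. Then for every $f\in L^2(\pi)$,*

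$$\sigma^2(f,P_G)\le E\sigma^2(f,P_U)\le(1+C\varepsilon)\,\sigma^2(f,P_G),$$

*where $C$ is a universal constant. If $P_G$ is ergodic and $\sigma^2(f,P_G)<\infty$, then the central limit theorem holds for $f$ under $P_U$ for almost every $U$.*

PROOF. Let $\Pi_l$ be conditional expectation given $x_{-l}$, and let $\mathcal E_l$ be the Dirichlet form of the four-lattice update of coordinate $l$. Then

$$\mathcal E_{P_G}(g)=\frac1k\sum_l\|g-\Pi_lg\|^2,\qquad\mathcal E_{P_U}(g)=\frac1k\sum_l\mathcal E_l(g).$$

Each lattice update is a projection whose range contains that of $\Pi_l$. So $\mathcal E_{P_U}\le\mathcal E_{P_G}$, and the first inequality holds for every $U$.

For the second, suppose $R=R_0(f,P_G)$ is finite. Give $\bigoplus_l\ker\Pi_l$ the squared norm $k^{-1}\sum\|\cdot\|^2$. The map $(g-\Pi_lg)_l\mapsto\operatorname{Cov}(f,g)$ is a linear functional of norm $\sqrt R$ on a subspace of this Hilbert space. Hence there are $f_l\in\ker\Pi_l$ with

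$$\operatorname{Cov}(f,g)=\frac1k\sum_l\langle f_l,g\rangle,\qquad\frac1k\sum_l\|f_l\|^2=R .$$

These functions do not depend on $U$, and $f_l$ has conditional mean 0 on almost every line in direction $l$. Let $R_l(x_{-l})$ be the value of $R_0$ for $f_l$ and the four-lattice kernel on that line. Applying (2) on each line gives

$$R_0(f,P_U)\le\frac1k\sum_l\int R_l(x_{-l})\,\pi(dx_{-l}).$$

By Proposition 3, $ER_0(f,P_U)\le(1+C\varepsilon)R$. Since $P_G$ is a nonnegative operator, $R\ge\operatorname{Var}f$, and so $R\le\sigma^2(f,P_G)$. Therefore

$$E\sigma^2(f,P_U)\le\sigma^2(f,P_G)+2C\varepsilon R\le(1+2C\varepsilon)\sigma^2(f,P_G).$$

If $U_2/U_1$ is irrational and $\mathcal E_{P_U}(g)=0$, then Proposition 3 gives $g=\Pi_lg$ for all $l$. So $P_U$ inherits ergodicity from $P_G$. □

The number four cannot be reduced. Suppose $k=1$ and $\pi$ is bounded, has bounded support and is bounded away from 0 on an interval. Any mixture of three kernels $L_h$ is then a finite kernel of rank at most 3. By Theorem 5, one continuous function has infinite asymptotic variance under all such mixtures.

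4.3. *Single steps.* A wide lattice costs many density evaluations per iteration. For log-concave conditionals, one evaluation is enough to come within a constant factor.

COROLLARY 2. *Suppose the full conditional densities are log-concave and $0<\varepsilon_0\le\delta_l\,\omega(\pi_l)\le\frac18$ almost everywhere. Define $P_U'$ like $P_U$, with each $L_h$ replaced by the step kernel with the same $h$. Then, with a universal constant $C$,*

$$E\sigma^2(f,P_U')\le C\varepsilon_0^{-2}\sigma^2(f,P_G),\qquad f\in L^2(\pi).$$

PROOF. Fix a conditional density $q$, a spacing $h$ and a lattice $x+h\mathbb Z$. Let $p_n\propto q(x+nh)$ be the probabilities on this lattice, indexed so that $p_0$ is largest. Put $q^*=\sup q=\omega(q)/2$, so that $\varepsilon_0/2\le hq^*\le\frac18$.

If the interval $\{q\ge q^*/2\}$ has length $\ell$, then log-concavity gives $1\le q^*\ell\{1+1/(2\log2)\}\le2q^*\ell$. Thus $\ell>h$, and the interval contains a lattice point. By (16), $p_0\ge\frac25hq^*\ge\varepsilon_0/5$.

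Log-concavity also gives $p_{n+m}p_0\le p_np_m$ for $m,n\ge0$, so $\sum_{m\ge n}p_m\le p_n/p_0$. For a bounded sequence with $g_0=0$, summation by parts yields

$$\sum_{n\ge1}p_ng_n^2=\sum_{n\ge1}(g_n^2-g_{n-1}^2)\sum_{m\ge n}p_m\le\frac2{p_0}\sum_{n\ge1}p_n|g_n|\,|g_n-g_{n-1}| .$$

Apply the Cauchy–Schwarz inequality, treat negative $n$ in the same way, and remove boundedness by truncation. This gives the Hardy inequality

$$\operatorname{Var}_pg\le4p_0^{-2}\sum_n\min\{p_{n-1},p_n\}(g_n-g_{n-1})^2 .$$

The sum is twice the Dirichlet form of the step kernel on the lattice. Integrating over lattices and lines gives $\mathcal E_{P_U}\le200\,\varepsilon_0^{-2}\mathcal E_{P_U'}$. The result follows from (2) and the bound on $ER_0(f,P_U)$ in the proof of Theorem 6. □

**5. An example.** Take the standard normal density and a mixture of $m$ step kernels with lengths $h_1,\ldots,h_m>0$. The first kernel is a base and satisfies (7), so Section 3 applies with $r=m-1$.

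For the posterior mean, $f(x)=x$ and $c_f(\xi)=i\xi e^{-\xi^2/2}$. With one length, $d(\xi)=0$ and the asymptotic variance is infinite. With two, it is finite for almost every choice, by Corollary 1.

For the posterior probability of $(-\infty,b]$, integration by parts gives $|c_f(\xi)|\sim\pi(b)/|\xi|$. With two lengths, Dirichlet's theorem gives infinitely many $n$ for which $nh_2/h_1$ is within $1/n$ of an integer. The corresponding terms of $W_0(f)$ are bounded away from 0. So by Theorem 2 the asymptotic variance is infinite for every $h_1$ and $h_2$. With three lengths, Corollary 1 applies, because $\sum n^{-2}\log n<\infty$.

Table 1 adds the function supplied by Theorem 5, for which four lengths suffice by Theorem 3.

TABLE 1
*Number of step lengths needed for a finite asymptotic variance under a normal target*

| Quantity estimated | Infinite for every choice of | Finite for almost every choice of |
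|---|:---:|:---:|
| Mean | 1 length | 2 lengths |
| Probability of a half-line | 2 lengths | 3 lengths |
| Expectation of the function in Theorem 5 ($r=2$) | 3 lengths | 4 lengths |

For the same target, a sampler can also be built from reflections alone. Two fixed centers on opposite sides of the mean form a base satisfying (7). With three further centers drawn at random, the central limit theorem holds almost surely for any given square integrable function. Four centers in total are not enough for a finite asymptotic variance in general.

**6. Conclusions.** Irreducibility is necessary for convergence in total variation, but a finite set of deterministic proposals can still deliver the usual Monte Carlo rate. The base moves carry the chain across the posterior distribution. The remaining $r$ moves drive a random walk on $\mathbb Z^r$, which determines the position of the chain within a cell of the base lattice. If that walk is recurrent, the chain returns too often to points it has already seen. If it is transient, the repetitions cost only a constant factor on average. This is why three extra moves are needed in every dimension.

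Several questions remain. The central limit theorems here use an absolutely continuous initial distribution, and we have not proved them conditionally on almost every starting point. We have treated mixtures only, and cycles of reflections, which are in general not reversible, fall outside Theorem 5. Finally, reflections in axes or hyperplanes can generate groups that are far from commutative, and the counts obtained here need not apply to them.
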